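# When prior knowledge blocks learning: counting failed checkpoints in square, zero-balanced linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

What a network can learn next depends on when its earlier training was stopped. The exact solution of Braun et al. [1] guarantees that a new task is learned if a matrix relating the weights to that task is non-singular. We ask how often this condition fails along one pretraining run. We study gradient flow in two-layer linear networks with $N$ inputs and outputs, whitened data, zero-balanced weights, and full-rank tasks and initial function. A checkpoint is *blocked* if fine-tuning from it does not converge to the new task. For a uniformly oriented new task whose determinant has the sign of the network's, the expected number of blocked checkpoints is at most $N(N-1)/4$. This is optimal for every pretraining task with distinct singular values. If the initial function is also uniformly oriented, all three determinants share a sign, and the pretraining singular values lie in a fixed positive interval, the expectation has order $\sqrt N$. In the worst case, for $N\ge16$, the number can be finite and at least $N^{(\log_2N)/8-1}$, with all condition numbers at most two. The first result rests on a sharp law of alignment: the polar factor of the network function rotates by at most $\pi N(N-1)/2$ in total.

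## 1 Introduction

Earlier learning can get in the way of later learning. The familiar example is reversal, in which a learner must adopt the opposite of an acquired association. The amount of earlier training matters too, since a later checkpoint can be a worse starting point for fine-tuning than an earlier one [11]. How intricate can this dependence on the stopping time be?

Linear networks allow a precise answer. Braun, Dominé, Fitzgerald and Saxe [1] solved their dynamics from zero-balanced weights and proved convergence whenever a matrix $\mathbf B$, built from the singular vectors of network and task, is non-singular. Their account of continual learning relies on this condition. The failures they exhibit are reversals, where network and task share their singular vectors up to sign. They also describe alignment in detail for two inputs and outputs, and report similar behaviour in simulations of larger networks.

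These findings suggest two improvements. One might show that $\mathbf B$ rarely degenerates for unrelated tasks, and one might extend the two-dimensional description of alignment to all dimensions. Here we establish limits on both.

### 1.1 Contributions

We work with gradient flow in square, zero-balanced, full-rank two-layer networks on whitened data.

- We find $N(N-1)/2$ alignment angles that never increase, and deduce the optimal bound $\pi N(N-1)/2$ on total rotation (Section 3).
- For a uniformly oriented new task of matching determinant sign, we prove the optimal bound $N(N-1)/4$ on the expected number of blocked checkpoints. For random initial weights of matching sign and well-conditioned pretraining, we compute the leading term, of order $\sqrt N$ (Section 4).
- We construct well-conditioned tasks with $N^{\Omega(\log N)}$ isolated blocked checkpoints. An upper bound of $2^{N^{o(1)}}$ would separate the permanent from the determinant (Section 5).
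- We show that one coupling between singular modes can change sign $N^{\Omega(\log N)}$ times, at small amplitude. In two dimensions it never changes sign (Section 6).

### 1.2 Related work

Exact solutions for linear networks go back to Fukumizu [2] and Saxe et al. [3]. They have been extended to weights whose imbalance is a multiple of the identity [4, 5], and Dominé et al. [5] revisit reversal learning in that setting. Silent alignment [7] has recently been analysed in finite and high dimension from a random initialisation with zero output [6]. Non-monotonic accuracy is studied in [8]. Non-convergence from balanced weights, including the obstruction caused by a determinant of the wrong sign, is known [9, 10]. To our knowledge, earlier work neither counts failures along a training run nor gives a sharp bound on the length of the alignment process.

The equation obeyed by our polar factor is the gradient flow of a linear function on the orthogonal group. Dynnikov and Veselov [12] integrated this flow and described its critical points and cells. Lemma 2.1 translates their solution to networks. Our angles are Gelfand–Tsetlin coordinates, and their use is inspired by the monotone corner traces of the Toda flow [23]. The passage from lengths to expected counts is a Crofton argument [13].

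The worst-case example adapts the parametric shortest path constructions of Carstensen [14] and Mulmuley and Shah [15], as presented in [16]. That combinatorial idea is theirs, and our contribution is its realisation in learning dynamics. The link between real zeros and the permanent is due to Koiran [17].

## 2 Preliminaries and setting

The network computes $W=W_2W_1$ with any number $N_h$ of hidden units. A task is specified by its input-output correlation matrix $\Sigma$. Unless stated otherwise, we make the four assumptions from which [1] starts.

**Assumption 2.1** *There are $N\ge2$ inputs and $N$ outputs.*

**Assumption 2.2** *Every task has identity input covariance.*

**Assumption 2.3** *The initial weights are zero-balanced: $W_1W_1^T=W_2^TW_2$.*

**Assumption 2.4** *The initial function $W(0)$ and all tasks are invertible.*

The excess loss is $\mathcal L=\frac12\|\Sigma-W\|_F^2$, and gradient flow reads

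$$\dot W_1=W_2^T(\Sigma-W),\qquad \dot W_2=(\Sigma-W)W_1^T. \tag{1}$$

We pretrain on $\Sigma$ and fine-tune on $\Sigma'$. The checkpoint $t\ge0$ is **blocked** if gradient flow on $\Sigma'$, started from $W_1(t),W_2(t)$, does not bring $W$ to $\Sigma'$. We write $Z$ for the number of blocked checkpoints.

The *polar factor* of an invertible matrix with left and right singular vectors $U,V$ is $UV^T$. Let $O(t)$ be the polar factor of $W(t)$, and $R$ that of $\Sigma'$. After orthogonal changes of input and output coordinates, we may take

$$\Sigma=S=\operatorname{diag}(s_1,\dots,s_N),\qquad s_1\ge\dots\ge s_N>0.$$

**Lemma 2.1** *The function $W(t)$ stays invertible, and*

$$\dot O=S-OSO. \tag{2}$$

*If $I+O(0)$ is invertible, the skew-symmetric Cayley transform $K=(I-O)(I+O)^{-1}$ satisfies $K(t)=e^{-St}K(0)e^{-St}$.*

*Checkpoint $t$ is blocked if and only if $d=\dim\ker(O(t)+R)>0$. In that case the excess loss stays at least $d\,\sigma_{\min}(\Sigma')^2/2$ throughout fine-tuning.*

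Appendix A contains the proof. Up to orthogonal factors, $O(t)+R$ is the matrix $\mathbf B$ of [1]. If $\det R\ne\det O(0)$, then $d$ is odd and every checkpoint is blocked. This is the known determinant obstruction. We study the remaining case, in which $d$ is even.

## 3 A sharp bound on alignment

Let $\Omega=O^T\dot O$. This skew-symmetric matrix generates rotations in mutually orthogonal planes, with speeds $\omega_j\ge0$. We write $|\Omega|=\sum_j\omega_j$, which is half its nuclear norm.

For $1\le m<N$, let $C_m$ be the upper left $m\times m$ block of $(O+O^T)/2$. Write its ordered eigenvalues as $\cos\varphi_{m1},\dots,\cos\varphi_{mm}$, with $\varphi_{mj}\in[0,\pi]$. This defines $N(N-1)/2$ **alignment angles**, all of which vanish once the task is learned.

**Theorem 3.1** *Under Assumptions 2.1–2.4, every alignment angle is non-increasing. For $t_0<t_1$,*

$$\int_{t_0}^{t_1}|\Omega|\,dt\ \le\ \sum_{m,j}\big(\varphi_{mj}(t_0)-\varphi_{mj}(t_1)\big)\ \le\ \pi\,\frac{N(N-1)}2. \tag{3}$$

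*If the $s_i$ are distinct, the supremum of $\int_0^\infty|\Omega|\,dt$ over initial weights equals $\pi N(N-1)/2$. This remains true among initial weights from which the task is learned.*

The proof is in Appendix B. The bound involves neither the scale of the weights nor the size or spacing of the singular values. Nearly extremal runs perform $N(N-1)/2$ half-turns, one after another.

The upper bound also covers the broader setting of [4, 5].

**Corollary 3.2** *Consider a two-layer network with $N_i$ inputs and $N_o$ outputs, whitened data, any task, and $W_2^TW_2-W_1W_1^T=\lambda I$. Let $k$ be the rank of $Q=[W_1\ \,W_2^T]^T$. The column space of $Q$ travels a distance of at most $\frac\pi2k(N_i+N_o-k)$, where infinitesimal distance is the sum of the principal angles.*

## 4 Blocked checkpoints for random tasks

Call the new task **uniformly oriented** if, given the initial weights, $R$ is uniform among orthogonal matrices with $\det R=\det O(0)$. An example is a standard Gaussian matrix conditioned on the sign of its determinant.

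Any fixed checkpoint is then blocked with probability zero. However, singularity of $O+R$ is a condition of codimension one, so a training run can pass through it.

**Theorem 4.1** *Under Assumptions 2.1–2.4, for every pretraining run and a uniformly oriented new task,*

$$\mathbb E Z\le\frac{N(N-1)}4.$$

*For every pretraining task with distinct singular values, this is the supremum of $\mathbb EZ$ over initial weights from which that task is learned.*

Blocked checkpoints also arise without any special choice of initial weights.

**Theorem 4.2** *Under Assumptions 2.1–2.4, let all $s_i$ lie in a fixed interval $[\underline s,\overline s]\subset(0,\infty)$. Let $O(0)$ be uniform on $SO(N)$ and the new task uniformly oriented. As $N\to\infty$,*

$$\mathbb EZ=\pi^{-3/2}\int_0^\infty\Big(\sum_{i=1}^N\frac{s_i^2}{\cosh^2(s_it)}\Big)^{1/2}dt+o(\sqrt N). \tag{4}$$

*In particular $\mathbb EZ=\Theta(\sqrt N)$, and $\mathbb EZ\sim\sqrt{N/(4\pi)}$ when the $s_i$ are equal.*

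Both theorems are proved in Appendix C. Theorem 4.2 covers the zero-balanced initialisation algorithm of [1] at any scale, conditioned on the pretraining task being learned.

These failures need not be reversals. Blocking depends on $\Sigma'$ only through $R$, so the network and the new task need not share any singular vector.

## 5 Blocked checkpoints in the worst case

For $N\ge16$, put $m=\lfloor\log_{16}N\rfloor$ and $\kappa_N=4^{m^2}$. Then $\kappa_N-1\ge N^{(\log_2N)/8-1}$.

**Theorem 5.1** *For every $N\ge16$ there is an instance satisfying Assumptions 2.1–2.4 in which $W(0)$ and $\Sigma'$ are orthogonal, all $s_i$ lie in $[1,2]$, the pretraining task is learned, and*

$$\kappa_N-1\le Z<\infty.$$

The construction is in Appendix D. Its pretraining run is simple: the polar factor turns monotonically in fixed orthogonal planes, by at most a quarter-turn in each. The new task encodes a layered graph, and $\det(O(t)+R)$ vanishes exactly when a weighted sum over its paths does.

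Let $Z_{\max}(N)$ be the largest finite value of $Z$ under Assumptions 2.1–2.4.

**Theorem 5.2** *We have $Z_{\max}(N)<3^N$. If $Z_{\max}(N)\le2^{N^{o(1)}}$, then the $n\times n$ permanent is not the determinant of a matrix of real affine forms of size polynomial in $n$.*

The conclusion is Valiant's permanent versus determinant conjecture over $\mathbb R$. Thus a closed form for the dynamics does not make it easy to bound how often learning fails.

## 6 Applications

**Initialisation scale** Large zero-balanced weights accelerate learning while preserving rich representations [1]. They do not remove or move any blocked checkpoint, because Equation (2) does not involve the singular values of $W$.

**Continual learning** Consider $k$ pretraining tasks, each trained for a finite time, and a uniformly oriented final task. Applying Theorem 4.1 to each stage bounds the expected number of blocked checkpoints in the whole curriculum by $kN(N-1)/4$.

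**Finite training budgets** The example of Theorem 5.1 has $\kappa_N$ successful checkpoints interleaved with $\kappa_N-1$ blocked ones. Fix $0<\varepsilon<1/2$ and a sufficiently long fine-tuning time $T$. By Lemma 2.1, the excess loss at time $T$ alternates between values below $\varepsilon$ and above $1-\varepsilon$ along these checkpoints. These are finitely many strict inequalities over finite times. By continuous dependence, they survive sufficiently small perturbations of the weights, tasks and input covariances. The alternation therefore occurs on an open set of problems, including unbalanced and unwhitened ones.

**Transient couplings** Section 5 of [1] considers $W_1(0)=A$ and $W_2(0)=A^T$ with $A$ invertible. Its Theorem 5.1 gives

$$W(t)^{-1}=S^{-1}+e^{-St}\big(W(0)^{-1}-S^{-1}\big)e^{-St}. \tag{5}$$

The off-diagonal entries of $W$ couple different modes. For $N=2$, Equation (5) shows that the coupling never changes sign.

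**Theorem 6.1** *For every $N\ge16$ there are a diagonal $S$ with entries in $[1,2]$ and a positive definite $W(0)$, arbitrarily close to $S$, such that one off-diagonal entry of the solution (5) changes sign at least $\kappa_N-1$ times.*

The proof is in Appendix D. Hence no polynomial in $N$ bounds the number of transient peaks of a coupling.

## 7 Discussion

Even when the determinant signs agree, the non-singularity condition of [1] fails along training runs. Under the hypotheses above, it fails about $\sqrt N$ times on average for a random run and task. It fails up to $N(N-1)/4$ times on average when only the new task is random, and superpolynomially often in the worst case.

We have not determined the worst case, which lies between $N^{\Omega(\log N)}$ and $3^N$. Lemma D.1 transfers any better lower bound for zeros of path sums. These include sums of products of sparse polynomials, for which superpolynomial root counts were recently reported [18].

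Our worst-case examples are finely tuned. The oscillations in Theorem 6.1 are very small, and we give no quantitative bound on the budget or perturbation size in Section 6. The exact counts concern square, zero-balanced networks, and a finite set of blocked checkpoints has measure zero in time. Quantifying the delays near these checkpoints for unbalanced and nonlinear networks remains open.

## A Appendix: The polar factor

We prove Lemma 2.1. Equation (1) conserves $W_1W_1^T-W_2^TW_2$, so both terms equal one matrix $H(t)$. Set

$$Q=\begin{bmatrix}W_1^T\\W_2\end{bmatrix},\qquad F=\begin{bmatrix}0&S\\S&0\end{bmatrix}.$$

Then $\dot Q=FQ-QH$. Hence $Q(t)=e^{Ft}Q(0)M(t)$, where $\dot M=-MH$ and $M(0)=I$. As $M$ is invertible, the column space of $Q$ is transported by $e^{Ft}$.

Since $Q^TQ=2W_1W_1^T$, the rank of $W_1$ stays $N$. Thus $P=W_1^TW_1$ is positive definite. Balance gives $W^TW=P^2$, so $W=OP$ is invertible. Moreover,

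$$\|W_2-OW_1^T\|_F^2=\operatorname{tr}P-2\operatorname{tr}P+\operatorname{tr}P=0.$$

The column space of $Q$ is therefore the graph $\{(x,y):y=Ox\}$. Differentiating $y=Ox$ along $\dot x=Sy$, $\dot y=Sx$ gives (2).

In the coordinates $p=x+y$ and $q=x-y$, the graph and its motion are

$$\mathcal V(O)=\{((I+O)x,(I-O)x):x\in\mathbb R^N\},\qquad \Phi_t(p,q)=(e^{St}p,e^{-St}q). \tag{6}$$

The dimension of $\mathcal V\cap\{p=0\}$, which equals $\dim\ker(I+O)$, is constant. When it is zero, $\mathcal V=\{q=Kp\}$, which gives the formula for $K(t)$.

For fine-tuning, use coordinates in which $\Sigma'$ is positive diagonal, so that $R=I$. The matrix $\mathbf B$ of [1] is then $U^T+V^T=U^T(I+O)$. Theorem 3.2 of [1] states that $W\to\Sigma'$ under our assumptions if $\mathbf B$ is invertible. This settles $d=0$.

If $d>0$, the kernel of $I+O$ has dimension $d$ at every fine-tuning time. Let the columns of $X$ be an orthonormal basis of it. Then $X^TO=-X^T$, so

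$$X^T(\Sigma'-W)X=X^T\Sigma'X+X^TPX\succeq\sigma_{\min}(\Sigma')I_d.$$

The loss bound follows. □

Every orthogonal $O$ occurs as $O(0)$: take $W_1=I$ and $W_2=O$, adding unused hidden units if desired.

## B Appendix: Alignment

### B.1 Upper bound in Theorem 3.1

Put $C=(O+O^T)/2$, $A=(O-O^T)/2$ and $g_m=s_m-s_{m+1}$. Note that $C^2+A^TA=I$.

**Motion of the angles.** Let $x$ be a unit eigenvector of $C_m$ with eigenvalue $c$, extended by zeros to $\mathbb R^N$. Then $Cx=cx+y$, where $y$ is supported on the last $N-m$ coordinates and $\|y\|^2\le1-c^2$. By (2),

$$\begin{aligned}x^T\dot Cx&=x^TSx-(Cx-Ax)^TS(Cx+Ax)\\&=(1-c^2)\,x^TSx-y^TSy+(Ax)^TS(Ax)\ \ge\ g_m(1-c^2).\end{aligned} \tag{7}$$

The symmetric matrix $C_m(t)$ is analytic in $t$, so it has analytic eigenvalue and eigenvector branches by Rellich's theorem. Equation (7) shows that each eigenvalue branch is non-decreasing. The same then holds for the ordered eigenvalues.

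If $m=N-1$ and $y=0$, then $\|Ax\|^2=1-c^2$, and (7) improves to

$$x^T\dot Cx\ge(s_{N-1}+s_N)(1-c^2)=(g_{N-1}+2s_N)(1-c^2). \tag{8}$$

At a fixed time, choose mutually orthogonal rotation planes of $O$ accounting for all its non-real eigenvalues. Each plane, with angle $\theta\in(0,\pi)$, contains a unit vector whose last coordinate is zero. This is an eigenvector of $C_{N-1}$ with $c=\cos\theta$ and $y=0$. Select one from each plane and call these vectors special.

Choose orthonormal eigenbases $x_{mj}$ of all the $C_m$, with eigenvalues $c_{mj}$, including the special vectors at level $N-1$. Set $\gamma_{mj}=g_{N-1}+2s_N$ for the special vectors at that level, and $\gamma_{mj}=g_m$ otherwise. Then

$$x_{mj}^T\dot Cx_{mj}\ge\gamma_{mj}(1-c_{mj}^2). \tag{9}$$

**Speed of rotation.** Let $\Pi_m=\sum_jx_{mj}x_{mj}^T$, the projection onto the first $m$ coordinates. Since $S=\sum_{m<N}g_m\Pi_m+s_NI$,

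$$\Omega=O^TS-SO=\sum_{m,j}g_m\big(O^Tx_{mj}x_{mj}^T-x_{mj}x_{mj}^TO\big)+s_N(O^T-O).$$

For unit vectors $u,v$ we have $|uv^T-vu^T|=\sqrt{1-(u^Tv)^2}$. Also $|O^T-O|=2\sum\sin\theta$, summed over the rotation planes. The triangle inequality gives

$$|\Omega|\le\sum_{m,j}\gamma_{mj}\sqrt{1-c_{mj}^2}. \tag{10}$$

**Integration.** For $0<\rho<1$, the function $\Psi_\rho=\sum_{m<N}\operatorname{tr}\arcsin(\rho C_m)$ is smooth. By (9),

$$\dot\Psi_\rho=\sum_{m,j}\frac{\rho\,x_{mj}^T\dot Cx_{mj}}{\sqrt{1-\rho^2c_{mj}^2}}\ge\sum_{m,j}\frac{\rho\,\gamma_{mj}(1-c_{mj}^2)}{\sqrt{1-\rho^2c_{mj}^2}}\ge0.$$

Thus $\liminf_{\rho\uparrow1}\dot\Psi_\rho\ge|\Omega|$ by (10). Since $\Psi_\rho\to\sum_{m,j}(\pi/2-\varphi_{mj})$, Fatou's lemma yields (3). □

### B.2 Sharpness

Give the orthogonal group the bi-invariant metric with speed $\|\Omega\|_F/\sqrt2\le|\Omega|$. Let $L=N(N-1)/2$ and let the $s_i$ be distinct. We show that

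$$\sup_{O(0)}\int_0^\infty\frac{\|\Omega\|_F}{\sqrt2}\,dt\ge\pi L, \tag{11}$$

even when $I+O(0)$ is required to be invertible.

**A chain of fixed points.** Every diagonal sign matrix is fixed by (2). Let $D_0$ have determinant one and first $N-1$ entries $-1$. Consider two moves:

- (a) replace $(-,+)$ in positions $(i,i+1)$ by $(+,-)$;
- (b) replace $(-,-)$ in positions $(N-1,N)$ by $(+,+)$.

Each move preserves the determinant and lowers $\sum_{i:D_{ii}=-1}(N-i)$ by one. If (a) is unavailable, the minus signs form a suffix of even length, so either (b) applies or $D=I$. We obtain a chain $D_0,\dots,D_L=I$. Consecutive members differ by a half-turn in one plane and are at distance $\pi$.

**Connecting maps.** The map $O\mapsto\mathcal V(O)$ identifies the orthogonal group with the $N$-dimensional subspaces on which $p^Tq=\|x\|^2-\|y\|^2$ vanishes. Linear maps preserving $p^Tq$ therefore act continuously on the group. For the move from $D_{k-1}$ to $D_k$, define such a map $Y(a)$ and a rate $\alpha>0$ by

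- (a) $p_{i+1}\mapsto p_{i+1}+ap_i$ and $q_i\mapsto q_i-aq_{i+1}$, with $\alpha=s_i-s_{i+1}$;
- (b) $q_{N-1}\mapsto q_{N-1}+ap_N$ and $q_N\mapsto q_N-ap_{N-1}$, with $\alpha=s_{N-1}+s_N$.

All other coordinates are unchanged. The space $\mathcal V(D)$ is spanned by the $p_i$-axes with $D_{ii}=1$ and the $q_i$-axes with $D_{ii}=-1$. Direct substitution gives

$$\Phi_tY(a)=Y(ae^{-\alpha t})\Phi_t,\qquad \lim_{a\to\infty}Y(a)D_k=D_{k-1}.$$

**Following the chain.** We claim that for every $k$ and $\eta>0$, some trajectory starts within $\eta$ of $D_k$ and then passes within $\eta$ of $D_{k+1},\dots,D_L$ in order. This is trivial for $k=L$.

Assume the claim for $k$. Fix $a$ with $Y(a)D_k$ within $\eta/2$ of $D_{k-1}$. By compactness, fix $T$ such that $Y(ae^{-\alpha t})$ moves every point by less than $\eta/2$ for $t\ge T$. Take a starting point $O$ given by the claim for $k$ with tolerance $\eta'\le\eta/2$, and put $O'=Y(a)\Phi_{-T}O$.

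As $\Phi_{-T}$ fixes $D_k$, the point $O'$ is within $\eta$ of $D_{k-1}$ when $\eta'$ is small. For $t\ge0$,

$$\Phi_{T+t}O'=Y(ae^{-\alpha(T+t)})\Phi_tO$$

is within $\eta/2$ of $\Phi_tO$. This proves the claim for $k-1$.

The trajectory for $k=0$ has length at least $L(\pi-2\eta)$. Its visits persist under small changes of $O(0)$, and $I+O$ is invertible on a dense subset of $SO(N)$. This proves (11) and completes Theorem 3.1. □

### B.3 Proof of Corollary 3.2

Put $n=N_i+N_o$. Here (1) reads $\dot Q=FQ-\frac12QQ^TQ$ with

$$F=\begin{bmatrix}-\frac\lambda2I&\Sigma^T\\\Sigma&\frac\lambda2I\end{bmatrix}.$$

The column space is again transported by $e^{Ft}$, so its orthogonal projection obeys $\dot\Pi=F\Pi+\Pi F-2\Pi F\Pi$. The reflection $X=2\Pi-I$ therefore satisfies $\dot X=F-XFX$. As $X^2=I$, we may add a multiple of $I$ to $F$ and change basis to make $F$ positive diagonal with ordered entries. Section B.1 now applies to $X$.

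The $m\times m$ corner of $X$ has eigenvalue $1$ with multiplicity at least $m+k-n$, and eigenvalue $-1$ with multiplicity at least $m-k$. So at most $\min(m,k,n-k,n-m)$ of its angles can move. These numbers sum to $k(n-k)$, giving $\int|X^T\dot X|\,dt\le\pi k(n-k)$. Finally, $|X^T\dot X|$ is twice the sum of the principal angular speeds. □

## C Appendix: Random tasks

### C.1 A counting formula

Let $g,h$ be independent standard Gaussian vectors in $\mathbb R^N$, and put $\nu(\Omega)=\mathbb E|g^T\Omega h|$.

**Lemma C.1** *For a smooth path $O(t)$ of orthogonal matrices and $R$ uniform on the same component,*

$$\mathbb E\,\#\{t:\det(O(t)+R)=0\}=\frac1{2\pi}\int\nu(\Omega(t))\,dt.$$

*Moreover, $\|\Omega\|_F/\sqrt2\le\nu(\Omega)\le|\Omega|$.*

*Proof.* Singularity means that $R=O(t)M$, where $M\in SO(N)$ has $d=\dim\ker(I+M)\in\{2,4,\dots\}$. Such an $M$ is specified by this kernel and its action on the complement. The matrices with a given $d$ thus form a manifold of dimension

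$$d(N-d)+\binom{N-d}2=\binom N2-\binom d2.$$

Those with $d\ge4$ contribute a null set of $R$. Those with $d=2$ form a hypersurface $\mathcal H$, which has finite volume because it is bounded and semialgebraic.

Let $u,v$ be an orthonormal basis of $\ker(I+M)$ for $M\in\mathcal H$. Differentiate $(I+M)v=0$ along a tangent vector $MX$, with $X$ skew-symmetric, and multiply by $u^T$. This gives $u^TXv=0$. By dimension, this equation defines the tangent space.

After left translation to the identity, the differential of $(t,M)\mapsto O(t)M$ sends $MX$ to $X$ and $\partial_t$ to $M^T\Omega M$. Its Jacobian is therefore $|u^TM^T\Omega Mv|=|u^T\Omega v|$. By the area formula, the expected count is a constant times

$$\int\!\!\int_{\mathcal H}|u^T\Omega(t)v|\,dM\,dt.$$

Conjugation acts isometrically on $\mathcal H$, so the plane spanned by $u,v$ is uniformly distributed. The plane spanned by $g,h$ is also uniform, and is independent of the area of their parallelogram. Hence the expected count is $c_N\int\nu(\Omega)\,dt$ for some constant $c_N$.

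To find $c_N$, take one full turn at unit speed in the first coordinate plane, generated by $J=e_1e_2^T-e_2e_1^T$. Then $\nu(J)=\mathbb E|g_1h_2-g_2h_1|=1$. Apart from the half-turn, at which $O+R$ is almost surely invertible, the path has Cayley transform $\tau J$ with $\tau$ running once through $\mathbb R$. Almost surely $R$ has a Cayley transform $K$ with $K_{12}\ne0$, and

$$(I+K)(O+R)(I+\tau J)=2(I-\tau KJ),\qquad\det(I-\tau KJ)=(1+\tau K_{12})^2.$$

The count is almost surely one, so $c_N=1/(2\pi)$.

Splitting $\Omega$ into plane rotations and using the triangle inequality gives $\nu(\Omega)\le\sum_j\omega_j$. Also,

$$\nu(\Omega)=\sqrt{2/\pi}\;\mathbb E\|\Omega h\|=\sqrt{2/\pi}\;\mathbb E\Big(\sum_j\omega_j^2r_j^2\Big)^{1/2}, \tag{12}$$

where $r_j$ is the length of the projection of $h$ onto the $j$th plane. Since $\mathbb Er_j=\sqrt{\pi/2}$, Jensen's inequality gives $\nu(\Omega)\ge(\sum_j\omega_j^2)^{1/2}=\|\Omega\|_F/\sqrt2$. □

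### C.2 Proof of Theorem 4.1

Lemmas 2.1 and C.1 together with (3) give the upper bound. The same lemmas together with (11) give the supremum. □

### C.3 Proof of Theorem 4.2

**Fixed time.** Write $O_0=O(0)$ and $T=\tanh(St)$. Transporting the graph of $O_0$ by $e^{Ft}$ gives $O(t)=\cosh(St)\,X\cosh(St)^{-1}$, where

$$X=(T+O_0)(I+TO_0)^{-1}=T+(I-T^2)\sum_{k\ge0}O_0(-TO_0)^k.$$

The series converges in operator norm uniformly in $N$, because $\|T\|\le\tanh(\overline st)<1$. Furthermore,

$$\|\Omega\|_F^2=2\operatorname{tr}S^2-2\operatorname{tr}(SOSO)=2\operatorname{tr}S^2-2\operatorname{tr}(SXSX).$$

A Haar orthogonal matrix converges in $*$-distribution to a Haar unitary and is asymptotically free from bounded deterministic matrices having a joint limit, with normalised traces converging in probability [19]. Consequently, for fixed $k\ge1$ and bounded deterministic diagonal $D_i$,

$$N^{-1}\operatorname{tr}(D_1O_0\cdots D_kO_0)\to0\quad\text{in probability}.$$

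Indeed, every subsequence has a further subsequence along which the $D_i$ have a joint limit. The limiting trace vanishes because a free Haar unitary can be multiplied by any phase. Conditioning on $\det O_0=1$, an event of probability one half, preserves this convergence.

Only the term $T$ of $X$ therefore contributes, and

$$\frac1N\|\Omega\|_F^2-\frac2N\sum_i\frac{s_i^2}{\cosh^2(s_it)}\to0$$

in probability. Both terms are bounded, so the difference of their square roots tends to zero in mean.

The Gaussian Poincaré inequality gives $\operatorname{Var}_h\|\Omega h\|\le\|\Omega\|_{\rm op}^2\le4\overline s^2$. By (12), $\nu(\Omega)=\sqrt{2/\pi}\,\|\Omega\|_F+O(\overline s)$. Thus

$$\frac{\mathbb E\nu(\Omega(t))}{2\pi}=\pi^{-3/2}\Big(\sum_i\frac{s_i^2}{\cosh^2(s_it)}\Big)^{1/2}+o(\sqrt N). \tag{13}$$

**Domination.** From $\Omega=(O^T-I)S-S(O-I)$ we get $\nu(\Omega)\le\|\Omega\|_F\le2\overline s\,\|I-O\|_F$. In terms of the singular values $\sigma_j$ of $K(t)$,

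$$\|I-O\|_F^2=\sum_j\frac{4\sigma_j^2}{1+\sigma_j^2}.$$

By Lemma 2.1, $\sigma_j\le\epsilon\,\sigma_j(K(0))$ with $\epsilon=e^{-2\underline st}$. Each rotation angle $\theta$ of $O_0$ contributes two singular values $\tan(\theta/2)$ to $K(0)$. The mean density of these angles on $[0,\pi]$ is [20, Chapter 3]

$$\frac1{2\pi}\Big(N-1+(-1)^N\frac{\sin((N-1)\theta)}{\sin\theta}\Big)\le\frac N\pi.$$

It follows that

$$\mathbb E\|I-O(t)\|_F^2\le\frac{8N}\pi\int_0^\pi\frac{\epsilon^2\tan^2(\theta/2)}{1+\epsilon^2\tan^2(\theta/2)}\,d\theta=\frac{8N\epsilon}{1+\epsilon}.$$

After division by $\sqrt N$, both the left side and the main term of (13) are bounded by a constant times $e^{-\underline st}$. Dominated convergence and Lemma C.1 give (4). The remaining statements follow from $\int_0^\infty s/\cosh(st)\,dt=\pi/2$. □

## D Appendix: Worst-case constructions

Consider a directed graph with a source, $\ell\ge1$ inner layers and a sink, whose edges join consecutive layers. Give each edge a real weight $w_e$ and each inner vertex a real rate $d_v$. Its **path sum** is

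$$f(t)=\sum_{P:\ \text{source}\to\text{sink}}\ \prod_{e\in P}w_e\prod_{\text{inner }v\in P}e^{d_vt}.$$

We use the classical fact that a non-zero linear combination of $k$ real exponentials has fewer than $k$ real zeros. In this appendix the entries of $S$ need not be ordered.

### D.1 Realising a path sum

**Lemma D.1** *Let $f$ have $n$ inner vertices and let $N\ge2n+2$. There are $\eta>0$ and an instance with orthogonal $W(0),\Sigma'$ and $s_i\in[1,2]$ in which the pretraining task is learned, and checkpoint $t$ is blocked exactly when $f(\eta t)=0$.*

*Proof.* Merge the source and sink into a vertex $0$, and let $A$ be the weighted adjacency matrix. Put $s_0=3/2$ and $s_v=(3+\eta d_v)/2$, with $\eta$ small enough that these lie in $[1,2]$. Let $S_0=\operatorname{diag}(s_0,\dots,s_n)$ and $E=\operatorname{diag}(0,1,\dots,1)$. Define

$$S=\begin{bmatrix}S_0&0\\0&S_0\end{bmatrix},\qquad K(0)=\begin{bmatrix}0&E\\-E&0\end{bmatrix},\qquad \Lambda=\begin{bmatrix}0&A\\-A^T&0\end{bmatrix}.$$

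Take $W(0)=(I-K(0))(I+K(0))^{-1}$ and $\Sigma'=R=-(I-\Lambda)(I+\Lambda)^{-1}$. Both lie in $SO(2n+2)$. The pretraining task is learned because $I+O(0)$ is invertible. Also,

$$O(t)+R=2(I+K(t))^{-1}(\Lambda-K(t))(I+\Lambda)^{-1},\qquad\det(\Lambda-K(t))=\det(Ee^{-2S_0t}-A)^2.$$

In $Ee^{-2S_0t}-A$, the block of inner vertices is triangular when ordered by layer, with diagonal entries $e^{-2s_vt}\neq0$. Expanding its inverse as a finite geometric series shows that the Schur complement at vertex $0$ is

$$-\sum_P\prod_{e\in P}w_e\prod_{\text{inner }v\in P}e^{2s_vt}=-e^{3\ell t}f(\eta t).$$

Lemma 2.1 gives the claim. For larger $N$, append identity blocks to $S$, $W(0)$ and $\Sigma'$. □

### D.2 An oscillating path sum

**Lemma D.2** *For $m\ge1$ and even $b\ge2$, some path sum with at most $b(4^m-2^m)/2$ inner vertices takes strictly alternating signs at $b^m$ increasing positive times.*

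*Proof.* We follow the recursive strategy of [14–16]. Put $h_m=(4b)^{-m}$. For words $j$ of length $m$ over $\{0,\dots,b-1\}$, define

$$\tau_\emptyset=0,\qquad \tau_{jr}=\tau_j+r\,h_m/b,\qquad I_j=[\tau_j,\tau_j+h_m].$$

Then $I_{jr}\subset I_j$. The intervals of a given level are disjoint and lexicographically ordered.

A *walk* is a sequence of steps $i\to i+r$ on the non-negative integers, with $0\le r<b$. The cost of its $k$th step will have the form $a_k(i,r)-\beta_krt$. Define step sequences by letting $\pi_\emptyset$ be empty and $\pi_{jr}=(\pi_j,r,\pi_j)$. For a word $j$ of length $m$, the sequence $\pi_j$ has $2^m-1$ steps. Let $e_j$ be their sum.

**Claim.** For every $m\ge0$, integer $B\ge0$, real $\delta$ and $\Gamma>0$, the costs of $2^m-1$ steps can be chosen as follows. For every word $j$ of length $m$, every $t\in I_j$ and every start $0\le i\le B$, the walk $\pi_j$ costs $c_j(t)+\delta i\tau_j$, with $c_j$ independent of $i$. Every other walk from $i$ costs at least $\Gamma$ more.

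The case $m=0$ is trivial. To pass from $m$ to $m+1$, put

$$u=h_m/b,\qquad B'=B+2^m(b-1),\qquad \mu=2\Gamma+2|\delta|uB'b,\qquad\delta'=2\mu/u.$$

Concatenate a left block, a middle step and a right block:

- The right block is given by the claim for $(m,B',\delta',\Gamma)$.
- The middle step from position $i'$ costs $\delta ui'r+\mu r^2-\delta'rt$.
- The left block is given by the claim for $(m,B,\delta-\delta',\Gamma+\Delta)$. Here $\Delta$ is the range of the combined cost of the middle step and right block, over all steps, all $0\le i'\le B'$ and all $t\in[0,1]$.

Let $t\in I_{jr^*}$, so that $x=(t-\tau_j)/u\in[r^*,r^*+1/4]$. Adding the three costs, the walk $(\pi_j,r,\pi_j)$ from $i$ costs

$$c_j^{\rm left}(t)+c_j^{\rm right}(t)+\delta'e_j\tau_j+\delta i\tau_j+\delta u(i+e_j)r+\mu(r^2-2rx).$$

Replacing $r^*$ by any other $r$ increases the last term by at least $\mu/2$. It changes the preceding term by at most $|\delta|uB'b$. Hence $r^*$ wins by at least $\Gamma$. At $r=r^*$, the dependence on $i$ is $\delta i(\tau_j+ur^*)=\delta i\tau_{jr^*}$, as required.

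A walk that follows $\pi_j$ on the left and deviates on the right pays at least $\Gamma$ more than the corresponding $(\pi_j,r,\pi_j)$. A walk that deviates on the left pays at least $\Gamma+\Delta$ more there and recovers at most $\Delta$ afterwards. This proves the claim.

Apply it with $\ell=2^m-1$, $B=0$, $\delta=0$ and $\Gamma=\ell\ln b$. The inner vertices are the pairs $(k,i)$ with $1\le k\le\ell$ and $0\le i\le k(b-1)$. There are at most $b\ell(\ell+1)/2=b(4^m-2^m)/2$ of them.

Give each step the weight $e^{-a_k(i,r)}$, multiplied by $(-1)^r$ at the central step. Join the last layer to the sink with weight one. Set $d_{(k,i)}=(\beta_k-\beta_{k+1})i$, where $\beta_{\ell+1}=0$. By summation by parts, each path contributes $\pm e^{-\text{cost}}$.

On $I_j$, the path $\pi_j$ outweighs each of the other $b^\ell-1$ paths by a factor of at least $b^\ell$. So $f$ has sign $(-1)^{j_m}$ there, where $j_m$ is the last letter of $j$. Since $b$ is even, these signs alternate in lexicographic order. □

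### D.3 Proof of Theorem 5.1

Take $b=4^m$ in Lemma D.2. Then $2n+2\le16^m-8^m+2\le N$. The path sum is not identically zero and has at least $b^m-1=\kappa_N-1$ positive zeros. Apply Lemma D.1. □

### D.4 Proof of Theorem 5.2

By (6), checkpoint $t$ is blocked exactly when

$$\det\big((R+I)e^{St}(I+O(0))+(R-I)e^{-St}(I-O(0))\big)=0.$$

By Cauchy–Binet, this determinant is a linear combination of the functions $\exp(t\sum_i\epsilon_is_i)$ with $\epsilon_i\in\{-1,0,1\}$. It either vanishes identically or has fewer than $3^N$ zeros.

Now suppose that the permanent has real determinantal representations of polynomial size. Consider

$$F_n=\sum_{z\in\{0,1\}^n}\ \prod_{i=0}^{n-1}\big(1+z_i(x_i-1)\big)\prod_{i<j}\big(1+z_iz_j(y_{ij}-1)\big).$$

This family lies in VNP, so it is a projection of permanents of polynomial size [21]. Determinants have layered algebraic branching programs of polynomial size [22]. Hence $F_n$ is the sum, over the paths of a layered graph of polynomial size, of products of affine edge labels.

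Substitute $x_i=-\exp(2^{i+1}t-4^i)$ and $y_{ij}=\exp(-2^{i+j+1})$. Replace each edge by parallel two-edge paths, one for each term of its label, placing the rate of that term on the new vertex. Original vertices receive rate zero. The result is a path sum with $n^{O(1)}$ vertices, equal to

$$\sum_{k=0}^{2^n-1}(-1)^ke^{2kt-k^2}=e^{t^2}\sum_{k=0}^{2^n-1}(-1)^ke^{-(k-t)^2}.$$

Since $2\sum_{j\ge1}e^{-j^2}<1$, its sign at $t=k$ is $(-1)^k$. Lemma D.1 gives $Z_{\max}(N)\ge2^n-1$ for some $N=n^{O(1)}$, which contradicts $Z_{\max}(N)\le2^{N^{o(1)}}$. □

### D.5 Proof of Theorem 6.1

Use the path sum of Section D.3, keeping source and sink separate and adding isolated vertices to reach dimension $N$. Set $s_v=(3-\eta d_v)/2\in[1,2]$ on inner vertices and $s_v=3/2$ elsewhere. Divide the weight of every edge entering an inner vertex $v$ by $s_v$. Let $M$ be the symmetric weighted adjacency matrix of the resulting undirected graph.

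For small $\varepsilon>0$, the matrix $W(0)=(S^{-1}-\varepsilon M)^{-1}$ is positive definite and close to $S$. Equation (5) gives

$$W(t)=\sum_{k\ge0}\varepsilon^kS\big(e^{-St}Me^{-St}S\big)^k.$$

The shortest undirected walks from source to sink have $\ell+1$ edges and are exactly the directed paths. Therefore

$$W(t)_{\rm source,sink}=\tfrac94\,\varepsilon^{\ell+1}e^{-3(\ell+1)t}f(\eta t)+O(\varepsilon^{\ell+2}).$$

For sufficiently small $\varepsilon$, this entry has the sign of $f(\eta t)$ at all $\kappa_N$ times supplied by Lemma D.2, after rescaling those times by $1/\eta$. □
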